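# The intermixed method beyond the step size 1−κ on the order graph of L²: a sharp threshold for convex or concave G-pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermixed methods of Yao, Kang and Li and of Sripattanet and Kangtunyakarn apply a κ-strictly pseudocontractive mapping with a step size below $1-\kappa$. We study step sizes up to $1$ for self-mappings of $L^2$ that have fixed points and preserve the edges of the order graph. The method is taken without constraints, variational inequality terms or additional nonexpansive factors. We prove strong convergence, even for $\kappa=1$, when the steps are bounded away from zero and the viscosity weights satisfy a condition of Lions type. For weights asymptotic to $\gamma/n$, steps with a positive limit and contraction constant $a$, convergence holds for all convex or concave data if and only if $(1-a)\gamma>1/4$. Behind this threshold is a nonlinear power inequality: the orbits of a convex or concave G-pseudocontractive mapping with a fixed point grow at most like $n^{1/4}$, and this order is attained for every $\kappa\in(0,1)$. We also construct divergent examples for every limiting step size above $1-\kappa$.

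**MSC:** 47H07; 47H09; 47J26

**Keywords:** G-κ-strictly pseudocontractive mapping; Intermixed method; Order graph; Power inequality; Halpern iteration

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(\Lambda)$ is the fixed-point set of $\Lambda:H\to H$. Following Browder and Petryshyn [5], $\Lambda$ is *κ-strictly pseudocontractive*, where $0\le\kappa<1$, if

$$\|\Lambda x-\Lambda y\|^2\le\|x-y\|^2+\kappa\|(I-\Lambda)x-(I-\Lambda)y\|^2 \tag{1}$$

for all $x,y$. It is *pseudocontractive* if (1) holds with $\kappa=1$, that is, if $\langle\Lambda x-\Lambda y,x-y\rangle\le\|x-y\|^2$.

The usual way to iterate a strict pseudocontraction is to pass to $(1-b)I+b\Lambda$, which is nonexpansive for $0<b\le1-\kappa$. Strong convergence can then be obtained from Halpern's iteration [12, 14, 19] or the viscosity method [15]. For $\kappa=1$, methods designed for nonexpansive mappings may fail [7, 20], and the regularized schemes of Bruck [6] and Chidume and Zegeye [8] use steps tending to zero. Yao, Kang and Li [21] coupled two viscosity iterations. Without constraints, their method reads as follows.

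**Algorithm 1** Given κ-strict pseudocontractions $\Lambda_1,\Lambda_2$, contractions $f,g$, and $k\in(0,1-\kappa)$, put

$$\begin{cases}x_{n+1}=(1-\beta_n)x_n+\beta_n[\alpha_nf(y_n)+(1-k-\alpha_n)x_n+k\Lambda_1x_n],\\ y_{n+1}=(1-\beta_n)y_n+\beta_n[\alpha_ng(x_n)+(1-k-\alpha_n)y_n+k\Lambda_2y_n].\end{cases}$$

Graph versions of contractions and nonexpansive mappings are due to Jachymski [13] and Tiammee et al. [18]. Sripattanet and Kangtunyakarn [17] introduced the corresponding strict pseudocontractions.

**Definition 1.1** Let $G$ be a directed graph on $H$. Suppose that $T:H\to H$ is *edge preserving*, so that $(Tx,Ty)\in E(G)$ whenever $(x,y)\in E(G)$. Then $T$ is

(i) a *G-contraction* with constant $a\in[0,1)$ if $\|Tx-Ty\|\le a\|x-y\|$ on $E(G)$;

(ii) *G-κ-strictly pseudocontractive* if it satisfies (1) on $E(G)$ with $\kappa<1$, and *G-pseudocontractive* if it does so with $\kappa=1$.

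The method of [17] consists of the recursion

$$x_{n+1}=\delta_nx_n+\eta_nP_\zeta(I-\varrho\mathcal S_1)x_n+\mu_nP_\zeta\big(\alpha_nf(y_n)+(1-\alpha_n)\mathcal T_1((1-b)I+b\Lambda_1)x_n\big) \tag{2}$$

and its counterpart for $y_n$. Here $\delta_n+\eta_n+\mu_n=1$, the $\mathcal S_i$ are G-inverse strongly monotone, the $\mathcal T_i$ are G-nonexpansive, and again $b<1-\kappa$.

In [17, Theorem 3.2] the graph is symmetric and transitive, and every vertex is joined to $x_0$. Such a graph is complete, so edge preservation imposes nothing. In that case the bound on the step size is forced by $\Lambda=-\frac{1+\kappa}{1-\kappa}I$. This example does not preserve the edges of an order graph, which suggests the following question.

**Question 1** On an order graph, does edge preservation allow step sizes above $1-\kappa$? If so, which viscosity weights give convergence?

From now on, $H=L^2(\Omega)$ for a σ-finite measure space $\Omega$, and

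$$V(G)=H,\qquad E(G)=\{(x,y):x\le y\ \text{a.e.}\}.$$

Thus edge preserving means order preserving. This graph is convex and transitive, but for $H\neq\{0\}$ it is not symmetric and does not have Property G of [18]. We consider the following method.

**Algorithm 2** For $s_n\ge0$ and $t_n>0$ with $s_n+t_n\le1$, and for $x_0,y_0\in H$, put

$$\begin{cases}x_{n+1}=(1-s_n-t_n)x_n+t_n\Lambda_1x_n+s_nf(y_n),\\ y_{n+1}=(1-s_n-t_n)y_n+t_n\Lambda_2y_n+s_ng(x_n).\end{cases}$$

We call $t_n$ the step size and $s_n$ the viscosity weight. Algorithm 1 has this form. So does (2) when $\zeta=H$, $\mathcal S_i=0$ and $\mathcal T_i=I$, with

$$s_n=\mu_n\alpha_n,\qquad t_n=b\mu_n(1-\alpha_n). \tag{3}$$

Let $\Lambda_1,\Lambda_2$ be G-pseudocontractive with fixed points, and let $f,g$ be G-contractions with constant $a$. Theorem 3.3 proves strong convergence when $\inf t_n>0$ and the ratios $s_n/t_n$ satisfy the condition of Lions [14]. That condition excludes weights $s_n\sim\gamma/n$. For these weights, for steps with a positive limit, and for convex or concave mappings, the exact condition that guarantees convergence is $(1-a)\gamma>1/4$ (Corollary 3.5). Example 4.2 shows that divergence for small $\gamma$ begins as soon as the limiting step exceeds $1-\kappa$.

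The closest earlier results on orbit growth that we know are linear. A linear G-pseudocontractive mapping has numerical radius at most $1$, so Berger's power inequality [4, 16] gives $\|\Lambda^n\|\le2$. More generally, positive strongly Kreiss bounded operators on $L^p$ have logarithmic power growth, by Arnold [1]; see also [2]. Theorem 3.1 and Example 4.1 show that for convex or concave mappings the sharp order is instead $n^{1/4}$.

Several ideas in the proofs are borrowed. Poisson weights on windows of length $\sqrt n$ are used in [1, 2]. Testing an inequality on a running maximum goes back to the maximal ergodic theorem [11]. Our weighted maxima are a multiplicative form of sup-convolution [9], and the lattice splitting in Lemma 2.1 is that of Crandall and Tartar [10].

## 2 Preliminaries

Maxima, positive parts and inequalities between functions are understood pointwise almost everywhere. A mapping $T:H\to H$ is *convex* if
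$$T((1-r)x+ry)\le(1-r)Tx+rTy\qquad(x,y\in H,\ 0\le r\le1),$$
and *concave* if the reverse inequality holds.

The *reflection* $x\mapsto-T(-x)$ preserves the classes in Definition 1.1 and interchanges convexity and concavity. We use it to pass from estimates of positive parts to estimates of negative parts.

**Lemma 2.1** *A G-contraction with constant $a$ is $a$-Lipschitz on $H$. A G-pseudocontractive mapping is pseudocontractive and $2$-Lipschitz on $H$.*

*Proof* If $T$ is order preserving and $h=x-y$, then
$$(Tx-Ty)^+\le T(y+h^+)-Ty,\qquad (Ty-Tx)^+\le T(x+h^-)-Tx.$$
Adding squared norms shows that a Lipschitz bound on edges holds on all pairs. If $T$ is G-pseudocontractive, the same inequalities give
$$\langle Tx-Ty,h^+\rangle\le\|h^+\|^2,\qquad \langle Ty-Tx,h^-\rangle\le\|h^-\|^2.$$
Their sum shows that $T$ is pseudocontractive.

Now let $h\ge0$, $d=T(y+h)-Ty$ and $m=\max(h,d/2)$. Then
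$$\langle d,m\rangle\le\langle T(y+m)-Ty,m\rangle\le\|m\|^2,$$
which means that $\|d/2\|\le\|m-d/2\|$. Since $0\le m-d/2\le h$, we get $\|d\|\le2\|h\|$. □

**Lemma 2.2** ([3, Chapters 20 and 23]) *Let $\Lambda:H\to H$ be continuous and pseudocontractive with $F(\Lambda)\ne\emptyset$, and let $u\in H$. Then $F(\Lambda)$ is closed and convex. For each $\lambda>0$ there is a unique $z_\lambda$ with*
$$z_\lambda-\Lambda z_\lambda=\lambda(u-z_\lambda),$$
*and $z_\lambda\to P_{F(\Lambda)}u$ strongly as $\lambda\downarrow0$.*

**Lemma 2.3** *In Lemma 2.2, $\sum_{k\ge2}k\|z_{\gamma/k}-z_{\gamma/(k-1)}\|^2<\infty$ for every $\gamma>0$.*

*Proof* Monotonicity of $I-\Lambda$ gives $\langle\lambda(u-z_\lambda)-\mu(u-z_\mu),z_\lambda-z_\mu\rangle\ge0$. Equivalently,
$$(\lambda+\mu)\|z_\lambda-z_\mu\|^2\le(\lambda-\mu)\big(\|z_\mu-u\|^2-\|z_\lambda-u\|^2\big).$$
Take $\lambda=\gamma/(k-1)$ and $\mu=\gamma/k$, so that $(\lambda+\mu)/(\lambda-\mu)=2k-1$. Divide by $\lambda-\mu$ and sum over $k$. □

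**Lemma 2.4** *Let $T:H\to H$ be order preserving and let $z\in H$. For finitely many $x_j\in H$ and numbers $w_j>0$, put $Y=\max_jw_j(x_j-z)^+$. Suppose that all $w_j=1$, or that $T$ is convex or concave. Then there is $V\ge0$ such that*
$$w_j(Tx_j-Tz)\le V\quad\text{for all }j.$$
*Moreover, $\langle V,Y\rangle\le\|Y\|^2$ if $T$ is G-pseudocontractive, and $\|V\|\le a\|Y\|$ if $T$ is a G-contraction with constant $a$.*

*Proof* Take $\rho=1/\min_jw_j$ if $T$ is convex, and $\rho=1/\max_jw_j$ otherwise. In each case
$$\rho w_j(Tx_j-Tz)\le T(z+\rho w_j(x_j-z))-Tz\le T(z+\rho Y)-Tz.$$
Set $V=\rho^{-1}(T(z+\rho Y)-Tz)$ and apply Definition 1.1 to the edge $(z,z+\rho Y)$. □

**Lemma 2.5** *Let $R>1$, and let $m_n\ge0$ satisfy $m_n\le\frac12\max_{n/R\le j\le n}m_j+o(1)$. Then $m_n\to0$.*

*Proof* If the sequence were unbounded, it would tend to infinity along the indices at which it equals its running maximum. At these indices the hypothesis gives $m_n=o(1)$. Hence the sequence is bounded, and $\limsup m_n\le\frac12\limsup m_n$. □

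## 3 Main results

We begin with the growth of orbits. The theorem also applies to $(1-b)I+b\Lambda$ for $0<b\le1$, since this mapping inherits the hypotheses.

**Theorem 3.1** *Let $\Lambda:H\to H$ be G-pseudocontractive, $z\in F(\Lambda)$, $x\in H$ and $n\ge1$.*

(i) *We have $\big\|\max_{0\le j\le n}|\Lambda^jx-z|\big\|\le\sqrt{4n+1}\,\|x-z\|$.*

(ii) *If $\Lambda$ is convex or concave, then $\|\Lambda^nx-z\|\le3n^{1/4}\|x-z\|$.*

*Proof* Put $u_j=(\Lambda^jx-z)^+$. It suffices to prove the bounds with positive parts on both sides. Reflection and addition of squares then give the theorem.

(i) Let $Y_n=\max_{0\le j\le n}u_j$, $D=Y_{n+1}-Y_n$, $m=Y_n+D/2$ and $V=\Lambda(z+m)-z$. Order preservation gives $V\ge u_j$ for $1\le j\le n+1$.

Where $Y_{n+1}=u_j$ for some $j\ge1$, we have $V-m\ge D/2$. Elsewhere $D=0$ and $m=u_0$. Thus $(V-m)m\ge Dm/2-u_0^2$ everywhere. Since $\langle V-m,m\rangle\le0$,
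$$\|Y_{n+1}\|^2-\|Y_n\|^2=2\langle D,m\rangle\le4\|u_0\|^2.$$
Summing proves (i).

(ii) Let $\pi_i(\tau)=e^{-\tau}\tau^i/i!$, so that $\pi_i'=\pi_{i-1}-\pi_i$. Define
$$Y(\tau)=\max_{0\le j\le n}\pi_{n+j}(\tau)u_j\qquad(\tau\ge0).$$
The function $\|Y(\tau)\|^2$ is Lipschitz and vanishes at $0$. Fix $\tau>0$ at which it is differentiable, and partition $\Omega$ into measurable sets $\Omega_j$ on which $Y(\tau)=\pi_{n+j}(\tau)u_j$.

The smooth function $\sigma\mapsto\sum_j\pi_{n+j}(\sigma)^2\int_{\Omega_j}u_j^2$ lies below $\|Y(\sigma)\|^2$ and touches it at $\tau$. Hence
$$\frac12\frac d{d\tau}\|Y\|^2=\sum_{j=0}^n\int_{\Omega_j}Y\,(\pi_{n+j-1}u_j-Y).$$
Apply Lemma 2.4 to the points $\Lambda^jx$ and the weights $\pi_{n+j}(\tau)$. It gives $V\ge0$ with $\langle V,Y\rangle\le\|Y\|^2$ and $\pi_{n+j-1}u_j\le V$ for $j\ge1$. Therefore
$$\frac12\frac d{d\tau}\|Y\|^2\le\langle V-Y,Y\rangle+\pi_{n-1}\pi_n\|u_0\|^2\le\pi_{n-1}\pi_n\|u_0\|^2.$$
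Direct integration and Stirling's bounds give
$$2\int_0^\infty\pi_{n-1}\pi_n\,d\tau=4^{-n}\binom{2n}n\le\frac1{\sqrt{\pi n}},\qquad \pi_{2n}(2n)^2\ge\frac{e^{-1/12}}{4\pi n}.$$
Since $Y(2n)\ge\pi_{2n}(2n)u_n$, we conclude that
$$\|u_n\|^2\le4e^{1/12}\sqrt{\pi n}\,\|u_0\|^2\le9\sqrt n\,\|u_0\|^2.\qquad\square$$

For the convergence theorems we make the following assumption.

**(A)** The mappings $\Lambda_1,\Lambda_2:H\to H$ are G-pseudocontractive and each has a fixed point. The mappings $f,g:H\to H$ are G-contractions with constant $a$.

On $H\times H=L^2(\Omega\sqcup\Omega)$, put $\Lambda(x,y)=(\Lambda_1x,\Lambda_2y)$ and $\Phi(x,y)=(f(y),g(x))$. With $X_n=(x_n,y_n)$, Algorithm 2 becomes
$$X_{n+1}=(1-s_n-t_n)X_n+t_n\Lambda X_n+s_n\Phi X_n.$$
By Lemmas 2.1 and 2.2, $P_{F(\Lambda)}\Phi$ is a contraction. Its fixed point $X^*=(x^*,y^*)$ is the unique solution of

$$x^*=P_{F(\Lambda_1)}f(y^*),\qquad y^*=P_{F(\Lambda_2)}g(x^*). \tag{4}$$

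Let $Z(\lambda)$ be the curve of Lemma 2.2 for $u=\Phi X^*$. Then $Z(\lambda)\to X^*$ as $\lambda\downarrow0$. Write
$$\lambda_n=\frac{s_n}{t_n},\qquad \Delta(\lambda,\varepsilon)=\varepsilon\|\Phi X^*-Z(\lambda)\|+2\|Z(\lambda)-X^*\|.$$
Note that $\Delta(\lambda,\varepsilon)\to0$ as $\lambda,\varepsilon\to0$.

**Proposition 3.2** *Assume (A). Let $\lambda,\varepsilon\in(0,1]$ and $Z=Z(\lambda)$. For a finite set $J$ of indices and weights $w_j\in(0,1]$, put $Y=\max_{j\in J}w_j(X_j-Z)^+$. Suppose that all $w_j=1$, or that each of $\Lambda_1,\Lambda_2,f,g$ is convex or concave. Then there is $Q\in H\times H$ with $Q\ge-2Y$ such that*

$$w_j(X_{j+1}-Z)^+\le Y+t_jQ\quad\text{whenever } j\in J\text{ and }|\lambda_j-\lambda|\le\varepsilon\lambda, \tag{5}$$

*and*

$$\langle Q,Y\rangle\le-\lambda(1-a-2\varepsilon)\|Y\|^2+\lambda\Delta(\lambda,\varepsilon)\|Y\|. \tag{6}$$

*Proof* Apply Lemma 2.4 to each of the four mappings. We obtain $V,W\ge0$ with $\langle V,Y\rangle\le\|Y\|^2$, $\|W\|\le a\|Y\|$ and
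$$w_j(\Lambda X_j-\Lambda Z)\le V,\qquad w_j(\Phi X_j-\Phi Z)\le W\qquad(j\in J).$$
The equation defining $Z$ gives
$$\begin{aligned}X_{j+1}-Z={}&(1-s_j-t_j)(X_j-Z)+t_j(\Lambda X_j-\Lambda Z)+s_j(\Phi X_j-\Phi Z)\\&+t_j\big[(\lambda_j-\lambda)(\Phi X^*-Z)+\lambda_j(\Phi Z-\Phi X^*)\big].\end{aligned}$$
For $j$ as in (5), the bracket is at most $\lambda D$, where
$$D=\varepsilon|\Phi X^*-Z|+2|\Phi Z-\Phi X^*|,\qquad\|D\|\le\Delta(\lambda,\varepsilon).$$
Hence
$$w_j(X_{j+1}-Z)\le(1-s_j-t_j)Y+t_jV+s_jW+t_j\lambda D.$$
The right side is nonnegative, and it is at most $Y+t_jQ$ for
$$Q=V-Y+\lambda(W-Y)+\varepsilon\lambda(W+Y)+\lambda D.$$
This proves (5). The bound $Q\ge-2Y$ and inequality (6) follow from the properties of $V$, $W$ and $D$. □

The first convergence theorem needs neither convexity nor concavity.

**Theorem 3.3** *Assume (A), and suppose that the parameters of Algorithm 2 satisfy*

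(i) *$t_n\ge\xi>0$ and $s_n>0$ for all $n$;*

(ii) *$\lambda_n\to0$ and $\lambda_{n+1}^{-1}-\lambda_n^{-1}\to0$, where $\lambda_n=s_n/t_n$.*

*Then, from any starting points, $(x_n,y_n)$ converges strongly to the solution of (4).*

*Proof* Put $c=\xi(1-a)/2$ and choose $K$ with $3e^{-cK/2}\le1/2$. Let $\ell_n=\lceil K/\lambda_n\rceil$. By (ii), $\ell_n\to\infty$ and $\ell_n=o(n)$. For large $n$, define
$$m_n=\Big\|\max_{n-\ell_n\le j\le n}(X_j-X^*)^+\Big\|.$$
Write $\ell=\ell_n$, $\lambda=\lambda_n$ and $Z=Z(\lambda)$. By (ii), $|\lambda_j^{-1}-\lambda^{-1}|=o(\ell)$ uniformly for $n-2\ell\le j\le n$. On this range, therefore, $|\lambda_j-\lambda|\le\varepsilon_n\lambda$ for some $\varepsilon_n\to0$, and $\ell_j/\ell\to1$ uniformly.

*Step 1: Decay of the maxima.* For $n-2\ell\le i\le n$, put $Y_i=\max_{i\le j\le n}(X_j-Z)^+$. Fix $i<n$, and take $Q$ from Proposition 3.2 for $Y=Y_i$, with all weights equal to $1$.

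On $\{Q<0\}$, inequality (5) gives $Y_{i+1}\le Y_i+\xi Q$. The same holds on $\{Q\ge0\}$, because $0\le Y_{i+1}\le Y_i$. By (6) and Young's inequality, for large $n$,
$$\|Y_{i+1}\|^2\le\langle Y_{i+1},Y_i\rangle\le\|Y_i\|^2+\xi\langle Q,Y_i\rangle\le(1-c\lambda)\|Y_i\|^2+\frac{\xi\lambda}{1-a}\Delta(\lambda,\varepsilon_n)^2.$$
Iterating $\ell$ times gives
$$\|Y_{n-\ell}\|\le e^{-cK/2}\|Y_{n-2\ell}\|+o(1).$$

*Step 2: Convergence.* For large $n$, the interval $[n-2\ell,n]$ is covered by the three windows $[j-\ell_j,j]$ with $j=n$, $n-\ell$ and $n-\ell-\lfloor\ell/2\rfloor$. Since $Z\to X^*$, Step 1 yields
$$m_n\le3e^{-cK/2}\max_{n/2\le j\le n}m_j+o(1).$$
By Lemma 2.5, $(X_n-X^*)^+\to0$. Reflection gives the same for the negative part. □

For the parameters (3), we have $\lambda_n^{-1}=b(\alpha_n^{-1}-1)$. Thus Theorem 3.3 covers every $b\in(0,1]$ when $\inf\mu_n>0$ and, for instance, $\alpha_n=(n+2)^{-r}$ with $0<r<1$. We now treat $r=1$.

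**Theorem 3.4** *Assume (A), and let each of $\Lambda_1,\Lambda_2,f,g$ be convex or concave. Suppose that the parameters of Algorithm 2 satisfy*

(i) *$t_n\to t\in(0,1]$;*

(ii) *$ns_n\to\gamma<\infty$, with $(1-a)\gamma>1/4$.*

*Then, from any starting points, $(x_n,y_n)$ converges strongly to the solution of (4).*

*Proof* Fix $\beta$ with $1/4<\beta<(1-a)\gamma$. Put
$$\tau_j=\sum_{i<j}t_i,\qquad Z_k=Z(\gamma/k),\qquad m_n=\Big\|\max_{n-\sqrt n\le j\le n}(X_j-X^*)^+\Big\|.$$
Then $\tau_j/j\to t$ and $\tau_j\lambda_j\to\gamma$.

Fix $R\ge4$, to be chosen at the end. Below, $n$ is large, $o(1)$ refers to $n\to\infty$ with $R$ fixed, and $C$ denotes constants independent of $n$ and $R$. Set
$$N=\lceil n/R\rceil,\qquad M=\max_{N\le j\le n}m_j,\qquad k_0=\lceil\tau_{2N}\rceil,\qquad k_1=\lfloor\tau_n\rfloor.$$
We have $k_1\le n$, $k_1/k_0\to R/2$, and $t/2\le t_j\le1$ for $j\ge N$. With $\varphi=1/\cosh$, define
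$$w_{k,j}=\varphi\Big(\frac{k-\tau_j}{\sqrt n}\Big),\qquad Y_k=\max_{N\le j\le n}w_{k,j}(X_j-Z_k)^+\qquad(k_0\le k\le k_1).$$

*Step 1: An inequality for the weights.* We have $|\varphi'|\le\varphi$ and $|\varphi''|\le\varphi$. Hence $|\varphi''(r+h)|\le e\,\varphi(r)$ for $|h|\le1$.

Apply Taylor's formula at $r=(k-\tau_{j+1})/\sqrt n$. Both $w_{k,j+1}-w_{k-1,j+1}$ and $(w_{k,j}-w_{k,j+1})/t_j$ differ from $\varphi'(r)/\sqrt n$ by at most $e\,\varphi(r)/(2n)$. Thus

$$w_{k,j+1}-w_{k-1,j+1}\le\frac{w_{k,j}-w_{k,j+1}}{t_j}+\frac3n\,w_{k,j+1}. \tag{7}$$

*Step 2: Comparison of $Y_k$ and $Y_{k-1}$.* Fix $k_0<k\le k_1$ and put $\lambda=\gamma/k$. Call an index $i\in[N,n]$ *near* if $|\tau_i-k|\le n^{2/3}$. The index $N$ is not near, since $k-\tau_N\ge tN/2$. There are $\varepsilon_n\to0$, independent of $k$, such that $|\lambda_j-\lambda|\le\varepsilon_n\lambda$ whenever $j+1$ is near. Take $Q$ from Proposition 3.2 for $Y=Y_k$ and $\varepsilon=\varepsilon_n$.

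Consider a point at which $Y_k>0$ and the maximum is attained at a near index $j+1$. There $d=X_{j+1}-Z_k$ is positive and $Y_k=w_{k,j+1}d$. By (5),
$$\frac{w_{k,j}-w_{k,j+1}}{t_j}\,d\le Q.$$
Also $Y_{k-1}\ge w_{k-1,j+1}d-|Z_k-Z_{k-1}|$. Hence (7) gives, at this point,
$$Y_k-Y_{k-1}\le Q+\frac3nY_k+|Z_k-Z_{k-1}|.$$

At all other points, the bound $\varphi(r)\le2e^{-|r|}$ gives
$$Y_k\le\Gamma_k:=2e^{-n^{1/6}}\max_{N\le j\le n}(X_j-Z_k)^+.$$
There $Y_k-Y_{k-1}\le Y_k\le Q+3\Gamma_k$, because $Q\ge-2Y_k$. So, everywhere,
$$Y_k-Y_{k-1}\le Q+\frac3nY_k+|Z_k-Z_{k-1}|+3\Gamma_k.$$
Take the inner product with $Y_k$ and use (6). Since $\gamma(1-a-2\varepsilon_n)\ge\beta$ for large $n$, we obtain

$$\Big(1+\frac\beta k-\frac3n\Big)\|Y_k\|\le\|Y_{k-1}\|+r_k, \tag{8}$$

where $r_k=\frac\gamma k\Delta(\gamma/k,\varepsilon_n)+\|Z_k-Z_{k-1}\|+3\|\Gamma_k\|$.

*Step 3: Summation over $k_0<k\le k_1$.* The sum of $1/k$ over this range tends to $\log(R/2)$. Hence the first terms of the $r_k$ add up to $o(1)$. So do the second terms, by Lemma 2.3 and the Cauchy–Schwarz inequality. Finally, $\|\Gamma_k\|\le2ne^{-n^{1/6}}(M+1)$. Therefore $\sum_kr_k=o(1)(M+1)$.

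The product of the factors $(1+\beta/k-3/n)^{-1}$ over this range equals
$$\exp\Big(-\beta\log\frac{k_1}{k_0}+\frac{3(k_1-k_0)}n+o(1)\Big)\le CR^{-\beta}.$$
Every partial product is at most $(1-3/n)^{-n}\le C$. Iterating (8) gives

$$\|Y_{k_1}\|\le CR^{-\beta}\|Y_{k_0}\|+o(1)(M+1). \tag{9}$$

*Step 4: The endpoints.* For $n-\sqrt n\le j\le n$ we have $w_{k_1,j}\ge\varphi(1)>1/2$. Hence

$$m_n\le2\|Y_{k_1}\|+o(1). \tag{10}$$

To estimate $Y_{k_0}$, split the integers of $[N,n]$ into consecutive blocks of length $\lfloor\sqrt N\rfloor$, the last possibly shorter. A block with right endpoint $j$ lies in $[j-\sqrt j,j]$. So the maximum of $(X_i-X^*)^+$ over any block has norm at most $M$.

Moreover, $w_{k_0,j}\le C\exp(-t|j-2N|/(2\sqrt n))$. Summing a geometric series gives
$$\Big\|\max_{N\le j\le n}w_{k_0,j}(X_j-X^*)^+\Big\|^2\le M^2\sum_{\text{blocks }B}\ \max_{j\in B}w_{k_0,j}^2\le C\sqrt{\frac nN}\,M^2\le C\sqrt R\,M^2.$$
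Consequently,

$$\|Y_{k_0}\|\le CR^{1/4}M+o(1). \tag{11}$$

*Step 5: Convergence.* Combining (9), (10) and (11), we get
$$m_n\le\big(CR^{1/4-\beta}+o(1)\big)\max_{n/R\le j\le n}m_j+o(1).$$
Since $\beta>1/4$, we can choose $R$ with $CR^{1/4-\beta}<1/2$. Lemma 2.5 gives $(X_n-X^*)^+\to0$, and reflection handles the negative part. □

For constant $f$ and $g$, with $s_n=1/(n+2)$ and $t_n=1-s_n$, Algorithm 2 is Halpern's iteration with the classical weights. Theorem 3.4 thus extends this case of Wittmann's theorem [19] to convex or concave G-pseudocontractive mappings, with no relaxation of the mapping.

**Corollary 3.5** *Fix $\kappa\in(0,1)$, $a\in[0,1)$ and $\gamma\in(0,\infty)$. Consider Algorithm 2 with data satisfying (A), where $\Lambda_1,\Lambda_2$ are G-κ-strictly pseudocontractive and each of the four mappings is convex or concave. The following are equivalent.*

(i) *For every $H=L^2(\Omega)$, all such data, all starting points, and all parameters with $ns_n\to\gamma$ and $t_n$ converging to a positive limit, the iterates converge strongly to the solution of (4).*

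(ii) *$(1-a)\gamma>1/4$.*

*Proof* Theorem 3.4 shows that (ii) implies (i). The converse is Example 4.1(ii) below. □

## 4 Examples

In this section $H=\ell^2(\mathbb Z)$, $e_0$ is the unit vector at $0$, and $U$ is the shift $(Ux)(i)=x(i-1)$. Fix $\kappa\in(0,1)$. For $0<p\le1-\kappa$, put
$$K_p=\Big\{(h_1,h_2):h_1\ge0,\ h_2\ge\kappa,\ \frac{h_1^2}p+\frac{h_2^2}{1-p}\le1\Big\},\qquad\nu(u,v)=\max_{h\in K_p}(h_1u+h_2v).$$
Define

$$(\mathcal Nx)(i)=\nu(x(i-1),x(i)),\qquad\Lambda=\frac{\mathcal N-\kappa I}{1-\kappa}. \tag{12}$$

We record four properties of this mapping.

(a) *$\Lambda$ is order preserving, convex and positively homogeneous, and it commutes with $U$.* Indeed, $(\Lambda x)(i)$ is a maximum of linear forms in $(x(i-1),x(i))$ whose coefficients are nonnegative and independent of $i$.

(b) *$\Lambda$ satisfies (1) on all pairs.* By the Cauchy–Schwarz inequality,
$$|\nu(u,v)-\nu(u',v')|^2\le p(u-u')^2+(1-p)(v-v')^2.$$
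Summing over $i$ shows that $\mathcal N=\kappa I+(1-\kappa)\Lambda$ is a nonexpansive self-mapping of $H$. This is equivalent to (1).

(c) *$F(\Lambda)=\{0\}$.* Since $(p,1-p)\in K_p$, we have $\mathcal Nx\ge pUx+(1-p)x$. A fixed point is therefore a nondecreasing sequence in $\ell^2(\mathbb Z)$, so it is zero.

(d) *Let $u\ge0$, $v>0$ and $m=(pu^2+(1-p)v^2)^{1/2}$. If $(1-p)v\ge\kappa m$, then $\nu(u,v)=m$.* The maximum is attained at $(pu,(1-p)v)/m\in K_p$.

The first example shows that the exponent in Theorem 3.1(ii) and the constant in Theorem 3.4 are optimal.

**Example 4.1** Let $\Lambda$ be given by (12) with $p=1-\kappa$.

(i) For every $n$, $\|\Lambda^ne_0\|\ge6^{-1/2}(\kappa n)^{1/4}$.

(ii) Let $a\in[0,1)$ and $\gamma>0$. In Algorithm 2, take
$$\Lambda_1=\Lambda_2=\Lambda,\quad f=g=aU,\quad x_0=y_0=e_0,\quad s_n=\frac\gamma{n+2\gamma},\quad t_n=1-s_n.$$
Then $\|x_n\|\ge c\,n^{1/4-(1-a)\gamma}$ for some $c>0$ and all $n\ge1$. The solution of (4) is $(0,0)$, so the iterates do not converge strongly to it when $(1-a)\gamma\le1/4$.

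*Solution.* The inequality in (c) gives $\Lambda x\ge Ux$ for all $x$. Let $0\le u\le v\le1$ with $v>0$. Then (d) applies, and with $\bar m=(1-\kappa)u+\kappa v$ we have

$$\frac{\nu(u,v)-\kappa v}{1-\kappa}-u=\frac{m^2-\bar m^2}{(1-\kappa)(m+\bar m)}=\frac{\kappa(v-u)^2}{m+\bar m}\ge\frac\kappa2(v-u)^2. \tag{13}$$

Fix $\rho\in(0,1]$ and numbers $\rho_n\in[\rho,1]$. Put $D_n=(1-\rho_n)U+\rho_n\Lambda$, $v_0=e_0$ and $v_{n+1}=D_nv_n$. We bound $v_n$ from below by a travelling ramp of growing width. Set
$$d=\frac{\rho\kappa}2,\qquad\ell_0=1,\qquad\ell_{n+1}=\ell_n+\frac d{4\ell_n},\qquad z_n(k)=\Big(1-\frac k{\ell_n}\Big)^+\quad(k\ge0).$$
Let $r_n(i)=z_n(n-i)$ for $i\le n$, and $r_n(i)=0$ for $i>n$. Then $r_0=e_0$.

We claim that $D_nr_n\ge r_{n+1}$. Since $D_nr_n\ge Ur_n\ge0$, only the coordinates $i=n+1-k$ with $1\le k<\ell_{n+1}$ need checking. For these $k$ we have $k<\ell_n+1/2$, so $z_n(k-1)-z_n(k)\ge1/(2\ell_n)$. By (13),
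$$(D_nr_n)(i)\ge z_n(k)+\frac d{4\ell_n^2}.$$
On the other hand,
$$z_{n+1}(k)-z_n(k)\le1-\frac{\ell_n}{\ell_{n+1}}\le\frac d{4\ell_n^2}.$$
This proves the claim.

By order preservation, $v_n\ge r_n$. Since $\ell_n^2\ge dn/2$,

$$\|v_n\|^2\ge\int_0^{\ell_n}\Big(1-\frac k{\ell_n}\Big)^2dk=\frac{\ell_n}3\ge\frac16\sqrt{\rho\kappa n}. \tag{14}$$

Taking $\rho_n=\rho=1$ proves (i).

In (ii) we have $y_n=x_n$ and $x_{n+1}=\sigma_nD_nx_n$, where $\sigma_n=1-(1-a)s_n$ and $\rho_n=(1-s_n)/\sigma_n\in[1/2,1]$. Homogeneity gives $x_n=(\prod_{j<n}\sigma_j)v_n$. Since $\log\sigma_j=-(1-a)\gamma/j+O(j^{-2})$, the result follows from (14) with $\rho=1/2$. □

The next example treats every step size above $1-\kappa$. For $1-\kappa<t\le1$, put
$$\theta(t,\kappa)=\frac14\cdot\frac{\kappa-(1-t)}{\kappa+(1-t)}.$$
This number increases from $0$ to $1/4$ as $t$ increases from $1-\kappa$ to $1$.

**Example 4.2** Let $1-\kappa<t\le1$ and $0<\theta<\theta(t,\kappa)$. There are a mapping $\Lambda$ of the form (12) and a vector $v_0\ge0$ with the following properties.

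(i) If $b_n\in(0,1]$, $b_n\to t$ and $v_{n+1}=(1-b_n)v_n+b_n\Lambda v_n$, then $\liminf_nn^{-\theta}\|v_n\|>0$.

(ii) In Algorithm 2, take $\Lambda_1=\Lambda_2=\Lambda$, $f=g=aI$ with $a\in[0,1)$, and $x_0=y_0=v_0$. If $t_n\to t$ and $ns_n\to\gamma$ with $(1-a)\gamma<\theta$, then $\|x_n\|\to\infty$.

*Solution.* Define $q>2$ by $\theta=\frac14-\frac1{2q}$. The condition $\theta<\theta(t,\kappa)$ is equivalent to $(q-1)(1-t)<\kappa$. We can therefore choose $p<1-\kappa$ so close to $1-\kappa$ that $c=tp/(1-\kappa)\in(0,1)$ satisfies

$$(q-1)(1-c)<1-p. \tag{15}$$

Let $\Lambda$ be the corresponding mapping (12). For $b\in(0,1]$, put $c_b=bp/(1-\kappa)$. The mapping $B_b=(1-b)I+b\Lambda$ acts by $(B_bx)(i)=\Psi_b(x(i-1),x(i))$, where
$$\Psi_b(u,v)=v+\frac b{1-\kappa}\big(\nu(u,v)-v\big).$$
Since $1-p>\kappa$, property (d) applies when $v>0$ and $u/v$ is near $1$. As $r\to0$, uniformly in $b$,
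$$\begin{aligned}\Psi_b(1+r,1)&=1+c_br+\tfrac12c_b(1-p)r^2+O(|r|^3),\\ \big(c_b(1+r)^q+1-c_b\big)^{1/q}&=1+c_br+\tfrac12c_b(q-1)(1-c_b)r^2+O(|r|^3).\end{aligned}$$
By (15) and homogeneity, there is $\delta>0$ such that

$$\Psi_b(u,v)\ge\big(c_bu^q+(1-c_b)v^q\big)^{1/q} \tag{16}$$

whenever $|b-t|\le\delta$, $v>0$ and $e^{-\delta}\le u/v\le e^\delta$.

Take $v_0(i)=e^{-\delta|i|}$. By (a), the inequalities $e^{-\delta}v_n\le Uv_n\le e^\delta v_n$ pass from $n$ to $n+1$. All coordinates of $v_n$ are positive, because $B_bx\ge c_bUx+(1-c_b)x$. Thus (16) applies from some index $n_0$ on:
$$v_{n+1}(i)^q\ge c_{b_n}v_n(i-1)^q+(1-c_{b_n})v_n(i)^q\qquad(n\ge n_0).$$
It follows that $v_n(i)^q\ge v_{n_0}(0)^qP_n(i)$, where $P_n$ is the distribution of a sum of independent Bernoulli variables with parameters $c_{b_j}$, $n_0\le j<n$.

These parameters tend to $c\in(0,1)$. Fourier inversion therefore gives
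$$\max_iP_n(i)\le\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{j=n_0}^{n-1}\Big(1-4c_{b_j}(1-c_{b_j})\sin^2\frac\omega2\Big)^{1/2}d\omega=O(n^{-1/2}).$$
Since $2/q<1$ and $\sum_iP_n(i)=1$, there is $c'>0$ such that, for large $n$,
$$\|v_n\|^2\ge v_{n_0}(0)^2\sum_iP_n(i)^{2/q}\ge v_{n_0}(0)^2\big(\max_iP_n(i)\big)^{2/q-1}\ge c'n^{1/2-1/q}=c'n^{2\theta}.$$
This proves (i).

For (ii), put $\sigma_n=1-(1-a)s_n$ and $b_n=t_n/\sigma_n\in(0,1]$. Then $b_n\to t$ and $x_n=y_n=(\prod_{j<n}\sigma_j)v_n$. The product is $n^{-(1-a)\gamma+o(1)}$, so (ii) follows from (i). □

**Remark 1** The examples in [17] use $\mu_n=(n+\frac32)/(3n+2)$ and $\alpha_n=1/(8n)$ for $n\ge1$. Keep these sequences, and take $\kappa=b=9/10$ and $a=1/2$. By (3), $t=3/10$ and $\gamma=1/24$, so
$$(1-a)\gamma=\frac1{48}<\frac1{32}=\theta(t,\kappa).$$
Example 4.2 then gives unbounded iterates. Hence the restriction on $b$ cannot simply be deleted from [17, Theorem 3.2], even if all the mappings are order preserving and convex, $\mathcal S_i=0$ and $\mathcal T_i=I$. For the same mappings, the choice $\alpha_n=2/(n+3)$ restores strong convergence by Theorem 3.4.

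**Remark 2** Theorems 3.3 and 3.4 do not extend to arbitrary G-nonexpansive factors $\mathcal T_i$ in (2). On $\mathbb R^2$, let $\Lambda(u,v)=(0,(1+\kappa)u)$. For $0\le c\le1$ and $d\ge0$, the matrix $\begin{pmatrix}c&0\\d&c\end{pmatrix}$ has norm at most $1$ exactly when $d\le1-c^2$. Hence $\Lambda$ is G-κ-strictly pseudocontractive, while $B=(1-b)I+b\Lambda$ has norm greater than $1$ for $1-\kappa<b\le1$.

The mapping $\mathcal T=B^*/\|B\|$ is order preserving and nonexpansive, and $\mathcal TB$ has the eigenvalue $\|B\|>1$. Take $f=g=0$, $\mathcal S_i=0$, $\inf\mu_n>0$ and $\alpha_n\to0$ with $\alpha_n<1$. Then (2), started at a corresponding eigenvector, diverges exponentially.

## 5 Conclusion

On the order graph of $L^2$, edge preservation allows Algorithm 2 to use step sizes up to $1$, even for $\kappa=1$, provided that the viscosity weights are suitably chosen. For convex or concave data, orbits grow at most like $n^{1/4}$. With steps tending to a positive limit, weights $s_n\sim\gamma/n$ always overcome this growth exactly when $(1-a)\gamma>1/4$. Two questions are not settled here.

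(1) Without convexity or concavity, Theorem 3.1 and Example 4.1 place the worst growth exponent between $1/4$ and $1/2$. We do not know its value, or whether Theorem 3.4 remains true.

(2) The constant $1/4$ is optimal over all step sizes. For a fixed limiting step $t\in(1-\kappa,1)$, we have shown only that the critical value of $(1-a)\gamma$ for convex or concave data lies between $\theta(t,\kappa)$ and $1/4$.

## References

1. Arnold, L.: Positive strongly Kreiss bounded operators on $L^p$-spaces have logarithmic power growth. arXiv:2609.27771 (2026)
2. Arnold, L., Cuny, C.: On the growth rate of powers of a strongly Kreiss bounded operator on $L^p$-spaces. arXiv:2302.14135 (2023)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
4. Berger, C.A.: A strange dilation theorem. Not. Am. Math. Soc. **12**, 590 (1965)
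5. Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
6. Bruck, R.E.: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
7. Chidume, C.E., Mutangadura, S.A.: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Am. Math. Soc. **129**, 2359–2363 (2001)
8. Chidume, C.E., Zegeye, H.: Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps. Proc. Am. Math. Soc. **132**, 831–840 (2004)
9. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Am. Math. Soc. **27**, 1–67 (1992)
10. Crandall, M.G., Tartar, L.: Some relations between nonexpansive and order preserving mappings. Proc. Am. Math. Soc. **78**, 385–390 (1980)
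11. Garsia, A.M.: A simple proof of E. Hopf's maximal ergodic theorem. J. Math. Mech. **14**, 381–382 (1965)
12. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
13. Jachymski, J.: The contraction principle for mappings on a metric space with a graph. Proc. Am. Math. Soc. **136**, 1359–1373 (2008)
14. Lions, P.-L.: Approximation de points fixes de contractions. C. R. Acad. Sci. Paris Sér. A–B **284**, A1357–A1359 (1977)
15. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
16. Pearcy, C.: An elementary proof of the power inequality for the numerical radius. Mich. Math. J. **13**, 289–291 (1966)
17. Sripattanet, A., Kangtunyakarn, A.: Approximation of G-variational inequality problems and fixed-point problems of G-κ-strictly pseudocontractive mappings by an intermixed method endowed with a graph. J. Inequal. Appl. (2023). https://doi.org/10.1186/s13660-023-02975-5
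18. Tiammee, J., Kaewkhao, A., Suantai, S.: On Browder's convergence theorem and Halpern iteration process for G-nonexpansive mappings in Hilbert spaces endowed with graphs. Fixed Point Theory Appl. **2015**, 187 (2015)
19. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
20. Yao, Y., Colao, V., Marino, G., Xu, H.-K.: Implicit and explicit algorithms for minimum-norm fixed points of pseudocontractions in Hilbert spaces. Taiwan. J. Math. **16**, 1489–1506 (2012)
21. Yao, Z., Kang, S.M., Li, H.-J.: An intermixed algorithm for strict pseudo-contractions in Hilbert spaces. Fixed Point Theory Appl. **2015**, 206 (2015)
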